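# Is the Gradient Step Denoiser All You Need? A Sharp Cube Law for Pseudo-Contractive Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step (GS) denoiser with a convex potential is pseudo-contractive by construction, but most pseudo-contractive operators are not gradient steps. We determine how much denoising power this restriction can cost. Call the fraction of the noise energy that a denoiser removes its *gain*. We prove that if a pseudo-contractive denoiser has gain $G\ge0$ under Gaussian noise, then the supremum of the gains of convex GS denoisers is at least $G^3$. This holds in every dimension, at every noise level, and for every prior with finite variance. The exponent is optimal. We construct priors on $\mathbb R^n$ for which a firmly nonexpansive denoiser has gain about $1/n$, nearly that of the posterior mean, while every convex GS denoiser has gain $O(1/n^3)$. A second construction shows that the ratio of the two optimal gains is unbounded already in the plane.

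## 1 Introduction

An operator $T:\mathbb R^n\to\mathbb R^n$ with residual $R=I-T$ is $d$-pseudo-contractive, for $d\le1$, when

$$\langle R(x)-R(y),x-y\rangle\ge\frac{1-d}{2}\|R(x)-R(y)\|^2\qquad\text{for all }x,y. \tag{1}$$

We call $T$ pseudo-contractive (PC) if $d=1$, which says that $R$ is monotone, and $d$-strictly pseudo-contractive ($d$-SPC) if $d<1$. The values $d=0$ and $d=-1$ give the nonexpansive and the firmly nonexpansive (FNE) operators. These conditions underlie convergence proofs for Plug-and-Play methods and RED-PRO [4, 5, 6].

Zhang, Zeng, Deng and Wang [1] observed that the GS denoiser $I-\nabla\psi$ is $(1-2/L)$-SPC whenever $\psi$ is convex and $L$-smooth. An input convex neural network (ICNN) therefore enforces (1) everywhere, and they present this construction as "all you need". It does, however, exclude every pseudo-contractive denoiser with a nonsymmetric Jacobian. This raises a question: **if some pseudo-contractive operator denoises a prior well, must a convex GS denoiser do so too?**

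The unconstrained optimal denoiser is a gradient field, so one might expect asymmetry to be useless. Under the constraint (1) this is false. A rotational component can cancel much of the bias that convexity forces. Our contributions are as follows.

1. **A cube law.** The optimal gains of the two classes satisfy $G_{\rm GS}\ge G_{\rm PC}^3$ (Theorem 4.3). Softplus ICNNs approach $G_{\rm GS}$.
2. **Optimality of the exponent.** There are priors with $G_{\rm GS}=O(G_{\rm PC}^3)$ and arbitrarily small $G_{\rm PC}$. On these priors an FNE denoiser has nearly the largest gain of any denoiser (Theorem 5.1).
3. **No linear law in the plane.** There is no $c>0$ such that $G_{\rm GS}\ge c\,G_{\rm PC}$ for all priors on $\mathbb R^2$ (Theorem 5.3).

## 2 Related works

### 2.1 Constrained denoisers

GS denoisers were introduced in [2, 3]. Pesquet et al. [5] learn resolvents of general monotone operators, and Wei et al. [6] learn pseudo-contractive denoisers, in both cases without imposing symmetry. Goujon et al. [7] compare convex regularizers, ICNN denoisers and averaged networks experimentally. We know of no published bound, in either direction, on the worst-case loss of gain between the two classes studied here.

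The closest theoretical work is that of Feng, Kao, Xu and Samworth [8], who compute the projection of a univariate score onto monotone functions. By (3) below, $G_{\rm PC}$ and $G_{\rm GS}$ correspond to two multivariate versions of that projection. They coincide on the line. Oymak and Hassibi [9] characterize the low-noise error of a given proximal map. The works [10, 11] compare convex penalties with other estimators, but do not isolate the cost of symmetry.

### 2.2 Monotone operators and convex potentials

The Asplund decomposition [12] extracts a subdifferential from a monotone operator. The extracted part need not preserve the gain: the operator in Section 5.1 is a subdifferential plus a skew matrix, and the skew matrix is essential.

We construct a potential from a quasilinear elliptic equation instead. Passing an elliptic inequality to a convex envelope through the inverse Hessian is an idea of Alvarez, Lasry and Lions [13]. The resulting operator resembles that of the toric $J$-equation [14]. Our first example combines parallel hyperplanes, similar to the "pancake" distributions of [15], with the triangular structure that appears under strongly anisotropic scaling in optimal transport [16].

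## 3 Preliminaries

Let $X\sim\mu$ have finite second moment, let $Z\sim\mathcal N(0,I)$ be independent of $X$, and let $Y=X+\sigma Z$ have density $p$.

**Definition 3.1.** The *gain* of $T=I-R$ is

$$G(T)=1-\frac{\mathbb E\|T(Y)-X\|^2}{n\sigma^2}=\frac{2\sigma\,\mathbb E\langle R(Y),Z\rangle-\mathbb E\|R(Y)\|^2}{n\sigma^2}, \tag{2}$$

with $G(T)=-\infty$ if $R(Y)\notin L^2$. We write $G_{\rm all}$, $G_{\rm PC}$ and $G_{\rm FNE}$ for its supremum over measurable, PC and FNE denoisers. We write $G_{\rm GS}^{L}$ for its supremum over $I-\nabla\psi$ with $\psi$ convex and $L$-smooth, and set $G_{\rm GS}=\sup_LG^L_{\rm GS}$.

All these suprema lie in $[0,1]$. Monotone maps are continuous almost everywhere, so they are measurable. Tweedie's formula $\mathbb E[Z\mid Y]=-\sigma\nabla\log p(Y)$ gives

$$G_{\rm all}=\frac1n\mathbb E\big\|\mathbb E[Z\mid Y]\big\|^2,\qquad G(T)=G_{\rm all}-\frac{\mathbb E\|R(Y)+\sigma^2\nabla\log p(Y)\|^2}{n\sigma^2}. \tag{3}$$

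Completing the square in (2) gives

$$\mathbb E\langle R(Y),Z\rangle\le c\,\big(\mathbb E\|R(Y)\|^2\big)^{1/2}\quad\Longrightarrow\quad G(T)\le c^2/n. \tag{4}$$

We use standard facts on maximally monotone operators from [17]. The next proposition turns such an operator into a denoiser. For $\rho=0$ and a subdifferential, it is the bound used in [9]. Appendix A contains the proof.

**Proposition 3.2.** *Let $A$ be maximally monotone and $0\le\rho<1$. Let $a$ be a square-integrable random vector with $a\in A(X+\rho\sigma Z)$ almost surely. Then some $(2\rho-1)$-SPC denoiser $T$ satisfies*

$$G(T)\ge1-\tfrac1n\mathbb E\|Z-a\|^2. \tag{5}$$

*If $\mathbb E\langle a,Z\rangle>0$, then some $(2\rho-1)$-SPC denoiser $T$ satisfies*

$$G(T)\ge\frac{(\mathbb E\langle a,Z\rangle)^2}{n\,\mathbb E\|a\|^2}. \tag{6}$$

*If $A$ is a subdifferential, both can be taken to be GS denoisers with convex $\frac1{1-\rho}$-smooth potentials.*

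We also need two approximation facts, proved in Appendix B. The second is a version of the known universality of ICNNs [18].

**Proposition 3.3.**

*(i) Every monotone $R\in L^2(p)$ is an $L^2(p)$ limit of maps $\epsilon I+B$ with $\epsilon>0$ and $B$ bounded and monotone.*

*(ii) The supremum of $G(I-\nabla\psi)$ over softplus ICNNs $\psi$ of the form in [1, Proposition 4.1] equals $G_{\rm GS}$.*

## 4 From pseudo-contractive denoisers to GS denoisers

### 4.1 A convex companion of a monotone map

Throughout this subsection $R=\epsilon I+B$, where $\epsilon>0$ and $B$ is smooth, bounded, Lipschitz and monotone. Write

$$P=\tfrac12(J_R+J_R^\top)\succeq\epsilon I$$

for the symmetric part of its Jacobian.

If $R=\nabla\phi$, then $u=\phi^*$ solves $R(\nabla u(\xi))=\xi$. For general $R$ this system is overdetermined. We ask only that $R(\nabla u)-\xi$ be orthogonal to all gradients under $\mathcal N(0,\tau I)$. This yields the following lemma, proved in Appendix C.

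**Lemma 4.1.** *For every $\tau>0$ there is $u\in C^2(\mathbb R^n)$ with $u(\xi)=\|\xi\|^2/(2\epsilon)+O(1+\|\xi\|)$ and*

$$\tau\operatorname{tr}\big(P(\nabla u)\nabla^2u\big)+\|\xi\|^2-\langle\xi,R(\nabla u)\rangle=\tau n. \tag{7}$$

By Alexandrov's theorem [20], a finite convex function has a second-order Taylor expansion almost everywhere. The matrix of this expansion is the density of the absolutely continuous part of its distributional Hessian.

**Proposition 4.2.** *For every $\tau>0$ there is a convex $\psi:\mathbb R^n\to\mathbb R$ whose Alexandrov Hessian $Q$ satisfies, almost everywhere, $Q\succ0$ and*

$$\tau\operatorname{tr}(Q^{-1}P)+\|\nabla\psi\|^2-\langle\nabla\psi,R\rangle\le\tau n. \tag{8}$$

*In particular, $\|\nabla\psi\|\le\|R\|+\sqrt{\tau n}$ almost everywhere.*

*Proof.* Take $u$ from Lemma 4.1 and let $\psi(y)=\max_\xi\{\langle y,\xi\rangle-u(\xi)\}$. The growth of $u$ ensures that the maximum is attained, so $\psi$ is finite and convex.

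Fix a point $y$ where $\psi$ has a second-order expansion, and let $\xi$ be a maximizer. Then $\xi=\nabla\psi(y)$ and $y=\nabla u(\xi)$. The function

$$(a,b)\mapsto\psi(y+a)+u(\xi+b)-\langle y+a,\xi+b\rangle$$

is nonnegative and vanishes at the origin. Its second-order term gives

$$a^\top Q(y)a+b^\top\nabla^2u(\xi)b\ge2\langle a,b\rangle\qquad\text{for all }a,b.$$

Taking $b$ to be a small positive multiple of $a$ shows that $Q(y)\succ0$. Taking $a=Q(y)^{-1}b$ shows that $\nabla^2u(\xi)\succeq Q(y)^{-1}$. Since $P(y)\succeq0$, equation (7) implies (8). Dropping the trace term gives the gradient bound. $\square$

### 4.2 The cube law

**Theorem 4.3.** *For every $n$, every $\sigma>0$ and every prior with finite second moment,*

$$G_{\rm PC}^3\le G_{\rm GS}\le G_{\rm PC}.$$

*More precisely, for $0<\rho\le1/\sqrt2$,*

$$G_{\rm GS}^{1/(1-\rho)}\ge\tfrac{27}{4}\rho^2(1-\rho^2)^2\,G_{\rm PC}^3, \tag{9}$$

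*and the coefficient equals $1$ at $\rho=1/\sqrt3$.*

*Proof.* Convex gradients are monotone, so $G_{\rm GS}\le G_{\rm PC}$. To prove (9), rescale so that $\sigma=1$. The gain is continuous in $L^2(p)$. By Proposition 3.3(i), it suffices to treat $T=I-R$ with $G(T)>0$, where $R=\epsilon I+B$ and $B$ is bounded and monotone.

*Step 1: smoothing.* Conditionally on $X$, expand $R(X+Z)=\sum_{k\ge0}R_k$ into Hermite components of degree $k$ in $Z$. Put

$$\alpha=\tfrac1n\mathbb E\langle R(Y),Z\rangle,\qquad b=\tfrac1n\mathbb E\|R_0\|^2,\qquad v=\tfrac1n\sum_{k\ge1}\mathbb E\|R_k\|^2.$$

Then $\alpha,v>0$ and

$$G(T)=2\alpha-(b+v)\le\frac{\alpha^2}{b+v}. \tag{10}$$

Let $W=X+\rho Z$ and $\widetilde R(y)=\mathbb E\,R(y+\sqrt{1-\rho^2}\,Z')$, with $Z'$ standard Gaussian. The map $\widetilde R$ satisfies the assumptions of Section 4.1. Let $P$ be the symmetric part of its Jacobian.

Mehler's formula gives $\widetilde R(W)=\sum_k\rho^kR_k$. Hence $\mathbb E\langle\widetilde R(W),Z\rangle=n\rho\alpha$ and

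$$\mathbb E\|J_{\widetilde R}(W)\|_F^2=\sum_{k\ge1}k\rho^{2k-2}\,\mathbb E\|R_k\|^2.$$

Set $\tau=b+\rho^2v$. Gaussian integration by parts and the bound $k\rho^{2k-2}\le1$ give

$$\tfrac1n\mathbb E\operatorname{tr}P(W)=\alpha,\qquad\tfrac1n\mathbb E\operatorname{tr}\big(P(W)^2\big)\le v,\qquad\tfrac1n\mathbb E\|\widetilde R(W)\|^2\le\tau. \tag{11}$$

Let $\kappa=\frac1n\mathbb E\operatorname{tr}\big(P(W)^{1/2}\big)$. Hölder's inequality, applied to the eigenvalues of $P(W)$, gives $\alpha\le\kappa^{2/3}v^{1/3}$. Thus

$$\kappa^2\ge\alpha^3/v. \tag{12}$$

*Step 2: the companion.* Apply Proposition 4.2 to $\widetilde R$ with this $\tau$. Define $q,r,t>0$ by

$$q=\tfrac1n\mathbb E\operatorname{tr}Q(W),\qquad r=\tfrac1n\mathbb E\operatorname{tr}(Q^{-1}P)(W),\qquad\tau t^2=\tfrac1n\mathbb E\|\nabla\psi(W)\|^2.$$

The gradient bound makes $t$ finite. Averaging (8) and using Cauchy–Schwarz with (11), we obtain $r\le1+t-t^2$. Therefore

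$$rt\le t+t^2-t^3=1-(1-t)^2(1+t)\le1.$$

Since $\operatorname{tr}(P^{1/2})=\operatorname{tr}(Q^{1/2}\cdot Q^{-1/2}P^{1/2})$, Cauchy–Schwarz also gives $\kappa^2\le qr$. Together these imply

$$q/t\ge\kappa^2. \tag{13}$$

*Step 3: returning to the original noise level.* The singular part of the distributional Laplacian of $\psi$ is nonnegative. Integration by parts therefore gives $\mathbb E\langle\nabla\psi(W),Z\rangle\ge n\rho q$. Apply (6) with $A=\partial\psi$ and $a=\nabla\psi(W)$. By (12) and (13), we obtain a GS denoiser $T'$ with a convex $\frac1{1-\rho}$-smooth potential and

$$G(T')\ge\frac{\rho^2q^2}{\tau t^2}\ge\frac{\rho^2\alpha^6}{\tau v^2}.$$

The three numbers $\tau$, $\frac12(1-\rho^2)v$ and $\frac12(1-\rho^2)v$ sum to $b+v$, so their product is at most $(b+v)^3/27$. With (10), this gives

$$G(T')\ge\tfrac{27}4\rho^2(1-\rho^2)^2\Big(\frac{\alpha^2}{b+v}\Big)^3\ge\tfrac{27}4\rho^2(1-\rho^2)^2\,G(T)^3.\qquad\square$$

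*Remark 4.4.* The denoisers that give the cube law are $d$-SPC with the universal value $d=2/\sqrt3-1<0.16$. Their competitors need not even be continuous. Taking $\rho=1/2$ shows that nonexpansive GS denoisers satisfy $G^2_{\rm GS}\ge\frac{243}{256}G_{\rm PC}^3$, where the superscript on $G_{\rm GS}$ is the smoothness constant. Halving the residual retains at least half the gain, by concavity of (2). Hence the supremum of the gains of convex proximal maps is at least $\frac{243}{512}G_{\rm PC}^3$.

## 5 Priors on which GS denoisers fall short

### 5.1 The exponent three is optimal

Let $n=m+1\ge3$, index the coordinates by $0,\dots,m$, and fix $0<\beta\le1$. Set

$$\omega_0=1,\quad\ell_0=\beta,\qquad\omega_j=\frac{\beta\,2^{-j}}{\sqrt m},\quad\ell_j=2^j\quad(1\le j\le m).$$

Define a family of parallel hyperplanes and a weighted $\ell^1$ norm by

$$\Lambda=\{x:\langle\omega,x\rangle\in\mathbb Z\},\qquad N(x)=\sum_{j=0}^m\frac{\omega_j|x_j|}{\ell_j}.$$

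Let $\mu_{n,\beta}$ have density proportional to $e^{-N}$ with respect to surface measure on $\Lambda$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there are $\beta$ and $C_\varepsilon$ with the following property. For every $n\ge3$ and all sufficiently small $\sigma$, the prior $\mu_{n,\beta}$ satisfies*

$$\frac{1-\varepsilon}{n}\le G_{\rm FNE}\le G_{\rm PC}\le G_{\rm all}\le\frac{1+\varepsilon}{n},\qquad G_{\rm GS}\le\frac{C_\varepsilon}{n^3}.$$

The proof is in Appendix D, and the mechanism is as follows. To remove the noise normal to $\Lambda$, the residual must increase across each hyperplane. On a large scale, the symmetric part of its Jacobian must then dominate a multiple of $\omega\omega^\top$. A triangular matrix achieves this with little bias, because it never feeds a coordinate of large variance into one of small variance. A symmetric matrix cannot couple the coordinates in one direction only.

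*Remark 5.2.* Letting $n\to\infty$ shows that no inequality $G_{\rm GS}\ge c\,G_{\rm PC}^{\gamma}$ with $c>0$ and $\gamma<3$ holds for all priors. This remains true with $G_{\rm FNE}$ in place of $G_{\rm PC}$. The coefficient $1$ in the cube law cannot be raised either, since a point mass has $G_{\rm GS}=G_{\rm PC}=1$.

### 5.2 Unbounded loss in the plane

On the line, every monotone map is almost everywhere the derivative of a convex function, and $G_{\rm GS}=G_{\rm PC}$. Theorem 5.1 might suggest that the loss in dimension $n$ is at most a factor of order $n^2$. In fact it is unbounded for $n=2$.

**Theorem 5.3.** *There are absolute constants $c,C>0$ such that, for every integer $K\ge1$, some compactly supported prior on $\mathbb R^2$ satisfies, for all sufficiently small $\sigma$,*

$$G_{\rm FNE}\ge cK^24^{-K},\qquad G_{\rm GS}\le C4^{-K}.$$

Appendix E gives the proof. It uses the fact that a monotone operator can act like a logarithmic barrier along the middle of an edge while staying bounded near its endpoints. A convex potential cannot, because it is bounded above by its values at the endpoints.

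## 6 Conclusion

Restricting pseudo-contractive denoisers to convex gradient steps can reduce the gain to the order of its cube, and never below its cube. The construction of [1] thus has a dimension-free performance guarantee against the entire pseudo-contractive class. It can nevertheless lose an unbounded factor, and no increase in network size repairs this loss.

These results concern the best denoiser in each class, and do not address training or network size. The separating priors are synthetic and have small gains, so they do not measure the loss on natural images. We have not determined the exact least value of $G_{\rm GS}$ for a given $G_{\rm PC}\in(0,1)$, or the sharp rate in a fixed dimension.

## A The proof of Proposition 3.2

Let $\lambda=(1-\rho)\sigma$, let $A_\lambda=(I-(I+\lambda A)^{-1})/\lambda$ be the Yosida approximation, and set $T=I-\sigma A_\lambda$. Since $A_\lambda$ is $\lambda$-cocoercive, (1) holds with $d=2\rho-1$. If $A=\partial f$, then $\sigma A_\lambda$ is the gradient of $\sigma$ times the Moreau envelope of $f$. This potential is convex and $\frac1{1-\rho}$-smooth.

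The vector $a'=A_\lambda(Y)$ belongs to $A(Y-\lambda a')$, and

$$(Y-\lambda a')-(X+\rho\sigma Z)=\lambda(Z-a').$$

Monotonicity gives $\langle a'-a,Z-a'\rangle\ge0$. Hence $\|Z-a'\|^2\le\langle Z-a,Z-a'\rangle$, and so $\|Z-a'\|\le\|Z-a\|$. Since $T(Y)-X=\sigma(Z-a')$, this proves (5).

For (6), replace $(A,a)$ by $(cA,ca)$ with $c=\mathbb E\langle a,Z\rangle/\mathbb E\|a\|^2$. $\square$

## B The proof of Proposition 3.3

(i) Let $A$ be a maximally monotone extension of $R$. For $M>\|R(0)\|$, let $\mathcal N_M$ be the normal cone operator of the closed ball of radius $M$. The domain of $A^{-1}$ meets the interior of this ball, so $A^{-1}+\mathcal N_M$ is maximally monotone. It has bounded domain and is therefore surjective [17].

Its inverse is thus defined everywhere, takes values in the ball, and contains $R(y)$ whenever $\|R(y)\|\le M$. Choose a selection $B_M$ that agrees with $R$ at those points. Then $\|B_M\|\le\|R\|$, and $B_M\to R$ in $L^2(p)$ by dominated convergence. Finally, add $\epsilon I$ and let $\epsilon\to0$.

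(ii) Softplus ICNNs are convex with bounded Hessian, which gives one inequality. For the other, let $\psi$ be convex and $L$-smooth. For large $M$, its infimal convolution $\psi_M$ with $M\|\cdot\|$ is convex and $M$-Lipschitz. It has the same gradient as $\psi$ wherever $\|\nabla\psi\|<M$, so $\nabla\psi_M\to\nabla\psi$ in $L^2(p)$.

Write $\psi_M=\sup_i f_i$ for a sequence of $M$-Lipschitz affine functions. The convex functions

$$F_K=\tfrac1K\log\Big(e^{-K^2}+\sum_{i\le K}e^{Kf_i}\Big)$$

converge pointwise to $\psi_M$. Their gradients are bounded by $M$ and converge almost everywhere, hence in $L^2(p)$.

To represent $F_K$, let $\phi(t)=K^{-1}\log(1+e^{Kt})$ and replace $f_{K+1}$ by the constant $-K$. The ICNN recursion $z_0=0$, $z_k=\phi(z_{k-1}+f_k-f_{k+1})$ gives $F_K=z_K-K$. $\square$

## C The proof of Lemma 4.1

*Existence.* Let $\gamma=\mathcal N(0,\tau I)$. By the Gaussian Poincaré inequality, the mean-zero functions in $H^1(\gamma)$ form a Hilbert space with norm $\|\nabla u\|_{L^2(\gamma)}$. The map sending $u$ to the functional $\varphi\mapsto\int\langle R(\nabla u),\nabla\varphi\rangle d\gamma$ is Lipschitz and $\epsilon$-strongly monotone. By the Browder–Minty theorem it is onto the dual space. So there is $u$ with

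$$\int\langle R(\nabla u)-\xi,\nabla\varphi\rangle\,d\gamma=0\qquad\text{for all }\varphi\in H^1(\gamma). \tag{14}$$

In the sense of distributions, this reads

$$\tau\operatorname{div}R(\nabla u)=\tau n+\langle\xi,R(\nabla u)\rangle-\|\xi\|^2. \tag{15}$$

*Regularity.* The right side of (15) lies in $L^2_{\rm loc}$, and $R$ is Lipschitz and strongly monotone. The usual difference quotient estimate gives $u\in H^2_{\rm loc}$, so (7) holds almost everywhere.

Put $J=J_R(\nabla u)$ and $w=\partial_ku$. Differentiating (15) shows that $w$ is a weak solution of

$$\tau\operatorname{div}(J\nabla w)-\langle\xi,J\nabla w\rangle-\epsilon w=B_k(\nabla u)-2\xi_k.$$

This scalar equation is uniformly elliptic, with locally bounded coefficients and right side. Its weak solutions are locally Hölder continuous by the De Giorgi–Nash theorem [19, Theorem 8.24].

Thus (7) can be read as a linear elliptic equation for $u$ whose coefficients and right side are locally Hölder continuous. An $H^2_{\rm loc}$ solution of such an equation is $C^2$ [19, Theorem 9.19].

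*Growth.* Let $f=\epsilon u-\|\xi\|^2/2$ and $F=B(\nabla u)$. By (14), $\nabla f+F$ is orthogonal to gradients. Let

$$S_tg(\xi)=\mathbb E\,g\big(e^{-t}\xi+\sqrt{\tau(1-e^{-2t})}\,Z\big)$$

be the Ornstein–Uhlenbeck semigroup. It is symmetric in $L^2(\gamma)$ and satisfies $\nabla S_t=e^{-t}S_t\nabla$. For $\varphi\in C_c^\infty$,

$$\begin{aligned}\operatorname{Cov}_\gamma(f,\varphi)&=\tau\int_0^\infty\!\!\int\langle\nabla f,\nabla S_t\varphi\rangle\,d\gamma\,dt=-\tau\int_0^\infty e^{-t}\!\int\langle S_tF,\nabla\varphi\rangle\,d\gamma\,dt\\&=\int_0^\infty e^{-t}\!\int\varphi\,\big(\tau\operatorname{div}S_tF-\langle\xi,S_tF\rangle\big)\,d\gamma\,dt.\end{aligned}$$

Gaussian integration by parts gives $|\operatorname{div}S_tF|\le\|F\|_\infty\sqrt{n/\tau}\,e^{-t}(1-e^{-2t})^{-1/2}$. Integrating in $t$, we conclude that

$$\Big|f(\xi)-\int f\,d\gamma\Big|\le\|F\|_\infty\big(\sqrt{n\tau}+\|\xi\|\big).\qquad\square$$

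## D The proof of Theorem 5.1

Write $\nu=\omega/\|\omega\|$ and note that $1\le\|\omega\|^2\le4/3$. The set $\Lambda$ is a group, and its surface measure is invariant under translation by its elements. The triangle inequality for $N$ therefore gives

$$e^{-N(k)}p(y)\le p(y+k)\le e^{N(k)}p(y)\qquad(k\in\Lambda,\ y\in\mathbb R^n). \tag{16}$$

**Upper bound on $G_{\rm all}$.** For $w\perp\omega$, all multiples of $w$ lie in $\Lambda$, so $|\partial_w\log p|\le N(w)$. The tangential components of $\mathbb E[Z\mid Y]$ are thus $O(\sigma)$. Its normal component has second moment at most $1$. By (3), $nG_{\rm all}\le1+O(\sigma^2)$. Here and below, implied constants depend only on $n$ and $\beta$.

**Lower bound on $G_{\rm FNE}$.** Let $U_j=\omega_jX_j$. We first show that $\mathbb EU_j^2\le4\ell_j^2$. Choose $i\in\{1,2\}\setminus\{j\}$. The density of $(U_k)_{k\ne i}$ is proportional to

$$F\Big(\sum_{k\ne i}u_k\Big)\prod_{k\ne i}e^{-|u_k|/\ell_k},\qquad F(s)=\sum_{l\in\mathbb Z}e^{-|l-s|/\ell_i}.$$

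The function $\log F$ is $1$-periodic and $\frac12$-Lipschitz, so $\max F\le2\min F$. The claim follows because a Laplace variable of scale $\ell_j$ has second moment $2\ell_j^2$.

Let $S$ be the skew matrix $S_{ik}=\operatorname{sign}(i-k)\,\omega_i\omega_k$, and let $M=S+\omega\omega^\top$. Then

$$(MX)_i=\omega_i\Big(U_i+2\sum_{k<i}U_k\Big).$$

Since $\sum_{k<i}\ell_k\le\ell_i$, Minkowski's inequality gives

$$\mathbb E\|MX\|^2\le36\sum_i\omega_i^2\ell_i^2=72\beta^2.$$

Let $f$ be the piecewise linear interpolant of $s^2/2$ at the integers, so that $\partial f(l)=[l-\frac12,l+\frac12]$ for $l\in\mathbb Z$. For $\lambda>0$, the operator

$$A(x)=\lambda\big(Sx+\partial f(\langle\omega,x\rangle)\,\omega\big)$$

is maximally monotone. On $\Lambda$ it equals $\lambda Mx+[-\frac\lambda2,\frac\lambda2]\,\omega$.

Let $\zeta=\langle\nu,Z\rangle$, and let $\bar\zeta$ be its projection onto $[-\frac\lambda2,\frac\lambda2]$. Then $a=\lambda MX+\bar\zeta\nu$ belongs to $A(X)$. By independence and symmetry,

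$$\mathbb E\|Z-a\|^2=n-1+\mathbb E\big(|\zeta|-\tfrac\lambda2\big)_+^2+\lambda^2\mathbb E\|MX\|^2\le n-1+e^{-\lambda^2/8}+72\lambda^2\beta^2.$$

Choose $\lambda^2=8\log(2/\varepsilon)$ and $\beta^2=\varepsilon/(144\lambda^2)$. Then (5) with $\rho=0$ gives $G_{\rm FNE}\ge(1-\varepsilon)/n$ for every $\sigma$.

**Upper bound on $G_{\rm GS}$.** Let $\psi$ be convex with Lipschitz gradient, and put

$$\Gamma=\big(\mathbb E\|\nabla\psi(Y)\|^2\big)^{1/2},\qquad H=\mathbb E\nabla^2\psi(Y).$$

For $1\le j\le m$ let $h_j=e_j/\omega_j\in\Lambda$, and let $h=\sum_{j=1}^mh_j$. Then $N(h_j)=2^{-j}$, $N(h)<1$ and $\langle\omega,h\rangle=m$. We bound

$$D=\mathbb E\big[\psi(Y+h)-2\psi(Y)+\psi(Y-h)\big]$$

from both sides.

*Step 1: an upper bound on $D$.* Write $\Delta_jg=g(\cdot+h_j)-g$. Telescoping twice gives

$$D=\sum_{j,k=1}^m\mathbb E\,\Delta_j\Delta_k\psi(Y+r_{jk}),\qquad r_{jk}=-h+\sum_{1\le i<j}h_i+\sum_{1\le i<k}h_i.$$

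The summand is symmetric in $j$ and $k$. This is where the existence of a potential is used.

Take $j\ge k$ and let $g=\Delta_k\psi(\cdot+r_{jk})$. By convexity,

$$|g(y)|\le\omega_k^{-1}\big(|\partial_k\psi(y+r_{jk})|+|\partial_k\psi(y+r_{jk}+h_k)|\big).$$

Both shifts are combinations of the $h_i$ with coefficients in $\{-1,0,1\}$. They lie in $\Lambda$ and have $N<1$. Applying (16) first to $h_j$ and then to these shifts gives

$$|\mathbb E\Delta_jg(Y)|\le(e^{2^{-j}}-1)\,\mathbb E|g(Y)|\le\frac{4e\sqrt m}{\beta}\,2^{k-j}\,\mathbb E|\partial_k\psi(Y)|.$$

Sum over $j\ge k$, counting $j>k$ twice, and use $\sum_{k=1}^m\mathbb E|\partial_k\psi(Y)|\le\sqrt m\,\Gamma$. This yields

$$D\le12e\,m\,\Gamma/\beta. \tag{17}$$

*Step 2: a lower bound on $D$.* Now let $g=h^\top\nabla^2\psi\,h\ge0$, so that

$$D=\int_{-1}^1(1-|t|)\,\mathbb E\,g(Y+th)\,dt.$$

Write $h=\eta\nu+w$ with $\eta=m/\|\omega\|$ and $w\perp\omega$. Restrict the integral to the intervals $t=i/m+\sigma s/\eta$, where $|s|\le1$ and $i$ is an integer with $|i|<m$. For small $\sigma$ these intervals are disjoint, and $1-|t|\ge\frac12(1-|i|/m)$ on each. Moreover,

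$$th=\Big(\frac imh+\frac{\sigma s}{\eta}w\Big)+\sigma s\nu.$$

The vector in parentheses lies in $\Lambda$ and has $N\le1$ for small $\sigma$. By (16) and a Gaussian change of measure,

$$\mathbb E\,g(Y+th)\ge e^{-1}\,\mathbb E\,g(Y+\sigma s\nu)=e^{-1}\,\mathbb E\big[g(Y)e^{s\zeta-s^2/2}\big].$$

We have $\int_{-1}^1e^{s\zeta-s^2/2}ds\ge2e^{-1/2}$ and $\sum_{|i|<m}(1-|i|/m)=m$. Hence

$$D\ge e^{-3/2}\sigma\|\omega\|\,h^\top Hh. \tag{18}$$

*Step 3: tangential directions.* For any $w'\perp\omega$, integration by parts gives

$$\|Hw'\|=\big\|\mathbb E[\nabla\psi(Y)\,\partial_{w'}\log p(Y)]\big\|\le N(w')\Gamma.$$

So $\operatorname{tr}H=\nu^\top H\nu+O(\Gamma)$ and $h^\top Hh=\eta^2\nu^\top H\nu+O(\Gamma)$. Combining these with (17) and (18), we obtain

$$\mathbb E\langle\nabla\psi(Y),Z\rangle=\sigma\operatorname{tr}H\le\Big(\frac{12e^{5/2}\|\omega\|}{\beta m}+O(\sigma)\Big)\Gamma\le\frac{170}{\beta m}\,\Gamma$$

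for all small $\sigma$, uniformly in $\psi$. By (4) and $m\ge2n/3$, we conclude that $G_{\rm GS}\le(255/\beta)^2n^{-3}$. $\square$

## E The proof of Theorem 5.3

**The prior.** Let $\delta=2^{-K}$. Let $U$ have a density of finite Fisher information supported in $[-\frac12,\frac12]$. For $1\le j\le K$, let $\mu_j$ be the law of $(U,2^{-j})$. Let $\mu_0$ be the equal mixture of three densities of finite Fisher information, compactly supported in the respective open rectangles

$$(-4,-3)\times(0,\tfrac\delta2),\qquad(3,4)\times(0,\tfrac\delta2),\qquad(-\tfrac12,\tfrac12)\times(3,4).$$

Set $\mu=w_0\mu_0+\delta\sum_{j=1}^K2^{-j}\mu_j$, where $w_0\ge\frac12$ makes the total mass one.

**Lower bound on $G_{\rm FNE}$.** Let $\chi(s)=(1-|s|)_+$. Let $S$ be the nondecreasing set-valued staircase on $(0,\infty)$ with $S(2^{-j})=[2^{-j},2^{1-j}]$ for $j\in\mathbb Z$. For $x_2>0$ define

$$A(x)=\Big\{\big(x_1,\,-\chi(x_1)^2/\phi\big):\ \phi\in x_2+S(x_2)\Big\}.$$

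We check that $A$ is monotone. This is immediate for two points with $x_2=x_2'$. If $x_2<x_2'$, then $\phi'-\phi\ge x_2'-x_2$, and Cauchy–Schwarz gives

$$\frac{\chi(x_1')^2}{\phi'}-\frac{\chi(x_1)^2}{\phi}\le\frac{(\chi(x_1')-\chi(x_1))^2}{\phi'-\phi}\le\frac{(x_1'-x_1)^2}{x_2'-x_2}.$$

This is the required inequality. Extend $A$ to a maximally monotone operator.

Select $a\in A(X)$ as follows. On the $j$th segment, take $\phi=3\cdot2^{-j}$ if $Z_2>0$ and $\phi=2\cdot2^{-j}$ otherwise. On the rectangles, take the smallest admissible $\phi$, which gives $\|a\|\le4$. Since $\chi\ge\frac12$ on the segments,

$$\mathbb E\langle a,Z\rangle\ge\frac{K\delta}{24\sqrt{2\pi}},\qquad\mathbb E\|a\|^2\le16+\frac\delta4\sum_{j=1}^K2^j\le17.$$

Now (6) with $\rho=0$ gives $G_{\rm FNE}\ge cK^2\delta^2$.

**Upper bound on $G_{\rm GS}$.** Let $\psi$ be convex with Lipschitz gradient, and let $\Gamma^2=\mathbb E\|\nabla\psi(Y)\|^2$. For small $\sigma$, each rectangle contains $Y$ with probability at least $1/7$. Each therefore contains a point where $\|\nabla\psi\|\le3\Gamma$.

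The triangle spanned by these three points has diameter at most $9$ and contains $[-1,1]\times[\frac\delta2,1]$. On this triangle, $\psi$ is at most its largest vertex value and at least its tangent plane at that vertex. Its oscillation there is thus at most $27\Gamma$. For $|s|\le1$, two integrations by parts give

$$\int_{\delta/2}^1\big(t-\tfrac\delta2\big)(1-t)\,\partial_{22}\psi(s,t)\,dt\le54\Gamma.$$

For small $\sigma$, the intervals $I_j=[2^{-j}-\sqrt\sigma,\,2^{-j}+\sqrt\sigma]$ are disjoint, and the weight in this integral is at least $2^{-j}/8$ on $I_j$. Hence

$$\sum_{j=1}^K2^{-j}\int_{I_j}\partial_{22}\psi(s,t)\,dt\le432\,\Gamma\qquad(|s|\le1). \tag{19}$$

Split $\mathbb E\langle\nabla\psi(Y),Z\rangle$ by mixture component and by coordinate. In what follows, $o(1)$ refers to $\sigma\to0$ with $K$ fixed, and is uniform in $\psi$.

Convolution does not increase Fisher information. By Tweedie's formula and Cauchy–Schwarz, the component $\mu_0$ and the first coordinate of each $\mu_j$ therefore contribute $o(1)\Gamma$.

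For the second coordinate of $\mu_j$, the complement of $\mathcal E=\{|Z_1|,|Z_2|\le\sigma^{-1/2}\}$ also contributes $o(1)\Gamma$, by Cauchy–Schwarz. On $\mathcal E$ we have $|Y_1|\le1$ and $Y_2\in I_j$. Symmetry in $Z_2$ lets us subtract $\partial_2\psi(Y_1,2^{-j})$ without changing the expectation, so

$$\mathbb E_{\mu_j}\big[\partial_2\psi(Y)Z_2\mathbf 1_{\mathcal E}\big]\le\mathbb E_{\mu_j}\Big[\mathbf 1_{|Y_1|\le1}\int_{I_j}\partial_{22}\psi(Y_1,t)\,dt\Big].$$

The law of $Y_1$ under $\mu_j$ is the same for all $j\ge1$. Summing with weights $\delta2^{-j}$ and using (19) gives

$$\mathbb E\langle\nabla\psi(Y),Z\rangle\le(432\,\delta+o(1))\,\Gamma.$$

By (4), $G_{\rm GS}\le C\delta^2$ for all sufficiently small $\sigma$. $\square$
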